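\documentclass[12pt,centertags,oneside,reqno]{amsart}
\usepackage{amsmath,amssymb}
\usepackage[margin=2.7cm]{geometry}
\usepackage{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\pf}[1]{\medskip\noindent{\sc #1.}\ }
\def\endpr{\hfill$\Box$\medskip}

\begin{document}

\begin{center}
{\large\bf Is the truth in the ball?\\[2mm] A central limit theorem for $F$-divergences}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{quote}
\vspace*{0.5cm}
A worst case over a divergence ball is guaranteed to bound the true risk only if the ball contains the true model. Normal and lognormal reference models are commonly chosen because the true model aggregates many independent factors. We determine exactly when such aggregates enter arbitrarily small balls, for every $F$-divergence which is stable under products. The criterion unifies the central limit theorems in total variation, relative entropy and R\'enyi divergence. It is new for reverse relative entropy, for negative orders, and for the divergences between relative entropy and the polynomial ones. We also characterize the divergences under which finiteness alone implies convergence, and we find the smallest valid radius.
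\vspace*{0.5cm}
\end{quote}

\section{Introduction}

A decision-maker who distrusts a model can replace its expected loss by the largest expected loss over a ball of neighboring models, see \citet{HS08}, \citet{BT13} and \citet{GX14}. The outcome depends heavily on the divergence which defines the ball. \citet{KSS15} showed that the standard choices fail for a lognormal reference model. Kullback-Leibler (KL) balls give an infinite worst case, while polynomial divergence balls contain no power laws. As a remedy, they constructed $F$-divergences of intermediate growth, such as $F(y)\approx y\exp(c\sqrt{\log y})$.

Their analysis tells us which tails occur in a ball. It leaves open whether the ball contains the model which the reference model was meant to approximate, and which radius is needed for this. For normal and lognormal reference models, the question has a precise form. The usual reason for adopting them is that the loss is a sum or a product of many independent factors. So we ask: under which divergences does the law of the aggregate converge to the reference model?

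The answer is known in three cases. For total variation, it suffices that some aggregate is not singular \citep{Pro52}. For KL-divergence, it suffices that the divergence is finite for some aggregate \citep{Bar86}. For polynomial divergence of order $\alpha>1$, \citet{BCG19} found that one needs, in addition, a strict Gaussian bound on the Laplace transform of the factors. They note that this bound disappears as $\alpha\downarrow1$, but do not derive Barron's theorem as a limit. Later work treats the order $\alpha=\infty$ \citep{BG25a}, lattice distributions \citep{FL26}, and Orlicz norms with respect to Lebesgue measure \citep{Bob19}. See \citet{BG25b} for a survey. To our knowledge, no criterion is available for the intermediate divergences, for reverse KL-divergence, for Jeffreys divergence, or for negative orders.

Our first contribution is a necessary and sufficient condition for convergence which covers all of these divergences, together with the three classical cases, in any dimension. It applies whenever $F$ satisfies a submultiplicativity condition which makes finite divergence stable under independent products. Apart from finiteness, there are exactly three obstructions. The Laplace transform of the factors may be too large, it may be too small, or a single factor may dominate the aggregate too often. Only the first obstruction occurs in the classical theorems.

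Our second contribution is to identify the divergences for which none of the obstructions can occur. Up to a natural equivalence, their growth at infinity is $y\,\psi_0(\log y)$ with $\psi_0$ convex and subexponential. This is the form which \citet{KSS15} reached from a different starting point, the tails of a single loss. We then compute the smallest radius at which the ball contains the aggregate. For a lognormal reference model, their divergence yields a worst case which is finite, bounds the true mean even if the factors have power law tails, and exceeds it by only $O(n^{-1/2})$ for $n$ factors. Neither KL-divergence nor polynomial divergence achieves this.

We proceed as follows. Section \ref{concepts} sets up the problem and the class of divergences. Section \ref{general} states the general criterion, and Section \ref{barron} characterizes the divergences for which finiteness is enough. Section \ref{appl} turns to the radius and the worst case. Section \ref{con} concludes, and the Appendix contains the proofs.

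\section{Concepts and Definitions}\label{concepts}

\subsection{The Problem}

Let $X,X_1,X_2,\dots$ be independent and identically distributed random vectors in $\R^d$ with mean zero and identity covariance matrix. We call them the \textit{factors}. The \textit{true model} $\eta_n$ is the law of
\[
Z_n=S_n/\sqrt n,\qquad S_n=X_1+\dots+X_n .
\]
The \textit{reference model} $\nu$ is the standard normal law on $\R^d$, with density $f$. The smallest ball around $\nu$ which contains the true model has radius $D_F(\eta_n|\nu)$. We want to know when this radius tends to zero, and how fast.

Since $F$-divergences are invariant under measurable bijections, this includes lognormal reference models. For $d=1$, say, $D_F(\eta_n|\nu)$ is also the divergence of the product
\begin{equation}\label{Vn}
V_n=\prod_{i=1}^n \exp\Big(\frac{\mu}{n}+\frac{\sigma X_i}{\sqrt n}\Big)
\end{equation}
from the lognormal law with parameters $\mu$ and $\sigma>0$.

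\subsection{Divergence Measures}

Let $F:(0,\infty)\to\R$ be convex with $F(1)=0$ and $F(y)>0$ for $y\ne1$. Put $F(0)=F(0+)$ and $F'(\infty)=\lim_{y\to\infty}F(y)/y$. Either value may be infinite. If $\eta$ has singular part $\eta^s$ and its absolutely continuous part has $\nu$-density $r$, then
\[
D_F(\eta|\nu)=\int F(r)\,d\nu+F'(\infty)\,\eta^s(\R^d),
\]
with $\infty\cdot0=0$. Adding a multiple of $y-1$ to $F$ does not change $D_F$. Thus every strictly convex $F$ with $F(1)=0$ can be normalized in this way, and we do so tacitly.

\subsection{Classes of Divergences}

We describe $F$ by the two nondecreasing functions
\[
\psi(t)=1+e^{-t}F(e^{t}),\qquad \chi(t)=1+F(e^{-t}),\qquad t\ge0 ,
\]
and set $\psi=\chi=1$ on $(-\infty,0)$. They measure the penalty for events whose likelihood is understated or overstated by the reference model.

\begin{definition}
$F$ is \textit{product-stable} if there is a constant $K$ such that
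\[
\psi(s+t)\le K\psi(s)\psi(t)\quad\text{and}\quad \chi(s+t)\le K\chi(s)\chi(t)\qquad\text{for all } s,t\ge0 .
\]
In this case the limits
\[
a=\lim_{t\to\infty}\frac{\log\psi(t)}{t},\qquad b=\lim_{t\to\infty}\frac{\log\chi(t)}{t}
\]
exist in $[0,\infty)$ by Fekete's lemma. We call them the \textit{upper} and \textit{lower index} of $F$.
\end{definition}

This is a two-sided version of the $\Delta'$-condition from the theory of Orlicz spaces \citep{KR61}. It ensures that two independent risks, each at finite divergence from its reference model, are jointly at finite divergence from the product model. All divergences in Table \ref{tab} below are product-stable.

\section{Is the truth in the ball: The General Criterion}\label{general}

The criterion involves the factors through the two functions
\[
\Lambda(t)=\log E\,e^{t\cdot X}\in[0,\infty],\qquad
L(\lambda)=\lambda\,E\Big[\psi\Big(\frac{|X|^2}{\lambda}\Big);\ |X|^2>\lambda\Big],
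\]
where $t\in\R^d$ and $\lambda>0$.

\begin{theorem}\label{main}
Let $F$ be product-stable with indices $a$ and $b$. Then $D_F(\eta_n|\nu)\to0$ if and only if the following three conditions hold.
\begin{itemize}
\item[(A)] For all large $n$, $\eta_n$ is not singular and $D_F(\eta_n|\nu)<\infty$.
\item[(B)] For all $t\ne0$,
\[
\frac{b}{1+b}\,\frac{|t|^2}{2}\;<\;\Lambda(t)\;<\;\frac{1+a}{a}\,\frac{|t|^2}{2},
\]
where the upper bound is omitted if $a=0$.
\item[(C)] $L(\lambda)\to0$ as $\lambda\to\infty$.
\end{itemize}
\end{theorem}

The lower bound in (B) is automatic if $b=0$. Condition (C) is of Lindeberg type, and it follows from (B) if $a>0$. The integers $n$ with the property in (A) are closed under addition. So (A) holds as soon as it holds for two coprime values of $n$, and in particular if it holds for $n=1$.

\subsection{The Standard Divergences}

Table \ref{tab} lists what Theorem \ref{main} requires beyond (A). That (C) is automatic in the rows with $a=0$ is part of Theorem \ref{class} below.

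\begin{table}[ht]
\centering\small
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{|l|c|c|l|}
\hline
Divergence & order of $\psi(t)$ & order of $\chi(t)$ & Needed beyond (A)\\ \hline
Total variation, Hellinger & $1$ & $1$ & nothing\\
KL & $t$ & $1$ & nothing\\
Polynomial, $\alpha>1$ & $e^{(\alpha-1)t}$ & $1$ & $\Lambda(t)<\frac{\alpha}{\alpha-1}\frac{|t|^2}{2}$, $t\neq0$\\ \hline
Weibull type & $t^{\theta/k}$ & $1$ & nothing\\
Lognormal type & $e^{\theta\sigma\sqrt{2t}}$ & $1$ & nothing\\
Reverse KL & $1$ & $t$ & nothing\\
Jeffreys & $t$ & $t$ & nothing\\
Polynomial, $\alpha<0$ & $1$ & $e^{|\alpha|t}$ & $\Lambda(t)>\frac{\alpha}{\alpha-1}\frac{|t|^2}{2}$, $t\neq0$\\ \hline
\end{tabular}
\vspace{2mm}
\caption{The first three rows correspond to \citet{Pro52}, \citet{Bar86} and \citet{BCG19}. The Weibull and lognormal types are the divergences of \citet{KSS15}, with $\theta>1$ and Weibull shape parameter $k\in(0,1)$.}\label{tab}
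\end{table}

For negative orders, the inequality of \citet{BCG19} reappears with the same constant and the opposite sign. For instance, convergence in Neyman's $\chi^2$-distance ($\alpha=-1$) holds if and only if (A) holds and $E\,e^{t\cdot X}>e^{|t|^2/4}$ for all $t\neq0$.

\subsection{Discussion}

Each condition controls one mechanism. When $|z|$ is of order $\sqrt n$, the likelihood ratio of $\eta_n$ and $\nu$ is typically exponentially large or small in $n$. Condition (B) says that the Gaussian weight outweighs the resulting penalty. Condition (C) controls the event that a single factor has size $\sqrt n$ or more. Condition (A) controls local peaks and gaps of the density.

The three classical theorems assume finiteness for a single $n=m$, and in this respect they are sharper than (A). For total variation and KL-divergence, it is elementary that the two assumptions coincide. For general $F$, with finiteness for a single $m$ in place of (A), Theorem \ref{main} applied to $Z_m$ gives convergence along the multiples of $m$. We make no claim for functions $F$ which are not product-stable.

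The proof uses several known ideas. The splitting of a density into a bounded part and a small remainder goes back to \citet{Pro52}. The use of H\"older's inequality and of exponential tilting for the upper bound in (B) follows \citet{BCG19}. Lemma \ref{moment} is a truncation argument in the tradition of \citet{FN71} and \citet{Tal89}, and \eqref{lowcentral} adapts the chaining argument for lower heat kernel bounds. What allows us to treat a general $F$ is that product stability makes the remainder exponentially small in $F$-divergence itself. For the lower tail, we condition on the event that all blocks of factors stay close to their common mean.

\section{Is the truth in the ball: When Finiteness Is Enough}\label{barron}

In practice, the law of the factors is not known well enough to check a global inequality such as (B). One would like a divergence under which aggregation removes any finite amount of model error, as it does under KL-divergence. The next theorem describes all such product-stable divergences.

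\begin{theorem}\label{class}
Let $F$ be product-stable and fix $d$. The following are equivalent.
\begin{itemize}
\item[(i)] $D_F(\eta_n|\nu)\to0$ whenever $X$ has a density and $D_F(\eta_1|\nu)<\infty$.
\item[(ii)] $D_F(\eta_n|\nu)\to0$ whenever {\rm(A)} holds.
\item[(iii)] $a=b=0$, and there are a convex function $\psi_0:[0,\infty)\to[0,\infty)$ with $\psi_0(0)=0$ and a constant $C\ge1$ such that
\[
\psi_0(t/C)\le t+\psi(t)\le\psi_0(Ct)\qquad\text{for all }t\ge1 .
\]
\end{itemize}
\end{theorem}

If $a>0$ or $b>0$, then (i) fails even for some factors whose likelihood ratio with respect to $\nu$ is bounded away from zero and infinity. The convexity requirement in (iii) does not follow from $a=b=0$. We give an example after the proof. Hence condition (C) cannot be dropped from Theorem \ref{main}.

\citet{KSS15} start from a concave increasing function $\Phi$ with $\Phi(x)/\log x\to\infty$ and a parameter $\theta>1$. Their function $F_\Phi$ equals $y\log y$ up to a threshold $\bar y>1$. Above the threshold it is an increasing affine function of $y\,\Phi^{-1}(\log y)^\theta$. The concavity of $\Phi$ supplies exactly the convexity in (iii).

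\begin{corollary}\label{corKSS}
Suppose that $\log\Phi^{-1}$ is concave for large arguments, as it is in the Weibull and generalized lognormal cases. Then $F_\Phi$ is product-stable, and $D_{F_\Phi}(\eta_n|\nu)\to0$ if and only if $D_{F_\Phi}(\eta_n|\nu)<\infty$ for all large $n$.
\end{corollary}

\section{Application to Worst-Case Analysis}\label{appl}

We now determine the radius which the decision-maker needs. Denote the coordinates of $X$ by $X^{(1)},\dots,X^{(d)}$.

\begin{theorem}\label{rate}
Let $F$ be product-stable and twice differentiable at $1$. Assume {\rm(A)} and {\rm(B)}, that $E|X|^s<\infty$ for some $s>4$, and that $L(\lambda)=o(1/\lambda)$. Then
\[
\lim_{n\to\infty}n\,D_F(\eta_n|\nu)=\frac{F''(1)}{12}\sum_{i,j,l=1}^d\Big(E\,X^{(i)}X^{(j)}X^{(l)}\Big)^2 .
\]
\end{theorem}

For KL-divergence and for $\alpha>1$, expansions of this kind are due to \citet{BCG13,BCG19}. The theorem separates two roles of $F$. Its growth at zero and infinity decides whether the truth is in the ball. If it is, the radius depends only on $F''(1)$, the skewness and the number of factors.

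We apply this to the product $V_n$ from \eqref{Vn}, for which $\Phi(x)=\log(x)^2/(2\sigma^2)$.

\begin{proposition}\label{logn}
Let $d=1$, let $X$ have a bounded density, and let $F_\Phi$ be the lognormal type divergence with parameter $\theta>1$.
\begin{itemize}
\item[(i)] If $Ee^{\varepsilon|X|}=\infty$ for all $\varepsilon>0$, then $D_{F_\Phi}(\eta_n|\nu)=\infty$ for all $n$. Otherwise, $nD_{F_\Phi}(\eta_n|\nu)\to(EX^3)^2/12$.
\item[(ii)] In the second case, fix $\bar\kappa>(EX^3)^2/12$ and let
\[
W_n=\sup\Big\{\int e^{\mu+\sigma z}\,\eta(dz):\ D_{F_\Phi}(\eta|\nu)\le\bar\kappa/n\Big\}.
\]
There is a constant $C$ such that $EV_n\le W_n\le EV_n+C/\sqrt n$ for all large $n$.
\item[(iii)] If $Ee^{\varepsilon X^2}=\infty$ for all $\varepsilon>0$, then every polynomial divergence of order $\alpha>1$ of $\eta_n$ from $\nu$ is infinite for all $n$.
\end{itemize}
\end{proposition}

The exponential moment in (i) says that $e^X$ and $e^{-X}$ have tails no heavier than some power law. If $EX^3\ne0$, the error of the lognormal mean is itself of order $n^{-1/2}$, so the safety margin in (ii) is of the right order.

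\subsection{Illustration}

Let $X+1$ be standard exponential. Then each factor in \eqref{Vn} has a Pareto distribution, and $V_n$ has a power law tail of index $\sqrt n/\sigma$, up to a logarithmic correction. KL-balls contain this model for large $n$, but their worst case is infinite for every positive radius \citep{KSS15}. Polynomial balls with $\alpha>1$ never contain it, whatever the radius and the number of factors. Since $EX^3=2$, the $F_\Phi$-ball of radius $\bar\kappa/n$ eventually contains it if $\bar\kappa>1/3$, and eventually misses it if $\bar\kappa<1/3$. This threshold depends neither on $\theta$ nor on $\sigma$.

\section{Conclusion}\label{con}

We have determined when divergence balls around a normal or lognormal model contain the aggregates which motivate that model. For product-stable divergences, the answer consists of a finiteness condition, two bounds on the Laplace transform and a Lindeberg condition. The last three requirements follow from the first precisely for subpolynomial divergences with a convex profile. This gives the divergences of \citet{KSS15} a justification which does not depend on their original derivation, together with a rule for the radius. Dependent or heterogeneous factors, and divergences which are not product-stable, remain to be studied.

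\appendix
\section{Proofs}

Constants $C,c>0$ may change from line to line. They may depend on $F$, on the law of $X$ and on parameters fixed earlier, but not on $n$ unless indicated. Inequalities between densities hold almost everywhere. We write $r_n$ for the $\nu$-density of the absolutely continuous part of $\eta_n$, and $c_1=\nu(|z|\le1)$.

\subsection{Proofs of Section \ref{general}}

We may take $K\ge e$. By Fekete's lemma, for every $\varepsilon>0$ and $t\ge0$,
\begin{equation}\label{fekete}
K^{-1}e^{at}\le\psi(t)\le C_\varepsilon e^{(a+\varepsilon)t},\qquad K^{-1}e^{bt}\le\chi(t)\le C_\varepsilon e^{(b+\varepsilon)t}.
\end{equation}
For $y\ge0$ define
\[
\Psi(y)=y\,\psi(\log y)=y+F(y\vee1),\qquad \Xi(y)=\chi(-\log y)=1+F(y\wedge1).
\]
Both functions are convex, $\Psi$ is increasing with $\Psi(0)=0$, and $\Xi$ is nonincreasing. We have $\Psi(y)+\Xi(y)=1+y+F(y)$ and
\begin{equation}\label{mult}
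\Psi(xy)\le K\Psi(x)\Psi(y),\qquad \Xi(xy)\le K\,\Xi(x)\,\Xi(y).
\end{equation}
In particular, $\Psi(x+y)\le C(\Psi(x)+\Psi(y))$. If $\psi$ is unbounded, then $F'(\infty)=\infty$, so finite divergence implies absolute continuity.

Split $X_1,\dots,X_n$ into $k$ blocks of lengths $n_1,\dots,n_k$. Let $Y_i$ be the $i$-th block sum divided by $\sqrt{n_i}$, and $w_i=\sqrt{n_i/n}$. Then $Y_i$ has law $\eta_{n_i}$ and $Z_n=\sum_iw_iY_i$. Let $G_1,\dots,G_k$ be independent with law $\nu$, and $G=\sum_iw_iG_i$, which also has law $\nu$. For integrable $U\ge0$, the image of the measure $U\,d\nu^{\otimes k}$ under $y\mapsto\sum_i w_iy_i$ has $\nu$-density $E[U(G_1,\dots,G_k)\,|\,G=z]$. Hence
\begin{equation}\label{cond}
r_n(z)\ge E\Big[\prod_{i}r_{n_i}(G_i)\,\Big|\,G=z\Big],
\end{equation}
with equality if all $\eta_{n_i}$ are absolutely continuous. The singular masses satisfy $\eta^s_{i+j}(\R^d)\le\eta_i^s(\R^d)\,\eta_j^s(\R^d)$. Together with \eqref{mult} and Jensen's inequality, these facts show that the integers with the property in (A) are closed under addition.

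\begin{lemma}\label{jump}
Let $\psi$ be unbounded, $c_0=1/(4a+8)$ and $T\ge2\sqrt d$. For all $n$,
\[
nE\Big[\psi\Big(\frac{c_0|X|^2}{4n}\Big);\,|X|>2T\sqrt n\Big]\le 2D_F(\eta_n|\nu)+2P(|Z_n|>T)+C\int_{|z|>T}e^{|z|^2/4}\,d\nu ,
\]
with $C$ independent of $T$. In particular, if $D_F(\eta_n|\nu)<\infty$ for one $n$, then $E\psi(c|X|^2)<\infty$ for some $c>0$.
\end{lemma}

\pf{Proof}
Let $u\ge2\sqrt d$ and $p=P(|X|>2u\sqrt n)$, so that $np\le1/16$. Each of the events $\{|X_i|>2u\sqrt n,\ |S_n-X_i|\le u\sqrt n\}$ has probability at least $3p/4$ and implies $|Z_n|>u$. Their pairwise intersections have probability at most $p^2$. Bonferroni's inequality gives $P(|Z_n|>u)\ge np/2$. Integrating over level sets, the left-hand side of the lemma is at most $2E[\psi(c_0|Z_n|^2);|Z_n|>T]$.

We may assume that $D_F(\eta_n|\nu)<\infty$. Distinguishing $y\ge e^t$ from $y<e^t$ gives $y\psi(t)\le\Psi(y)+e^t\psi(t)$. Apply this with $y=r_n(z)$ and $t=c_0|z|^2$, and use $\Psi(y)\le y+F(y)$ and $e^t\psi(t)\le Ce^{(a+2)t}$.
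\endpr

\pf{Proof of Theorem \ref{main}, necessity}
Assume $D_F(\eta_n|\nu)\to0$. Condition (A) holds because every singular law has divergence $F(0)+F'(\infty)>0$.

Let $a>0$, $\alpha=1+a$, $\alpha^*=\alpha/a$ and $t\ne0$. By \eqref{fekete}, $y^\alpha\le CF(y)$ for $y\ge2$. H\"older's inequality gives, for large $n$,
\[
e^{n\Lambda(t)}=\int e^{\sqrt n\,t\cdot z}r_n\,d\nu\le2e^{n|t|^2/2}+C\,D_F(\eta_n|\nu)^{1/\alpha}e^{\alpha^*n|t|^2/2}=o\big(e^{\alpha^*n|t|^2/2}\big).
\]
This is the upper bound in (B).

Let $b>0$, $q=b/(1+b)$ and $t\ne0$. Then $F(0)=\infty$, so $r_n>0$ for large $n$. Let $B_n$ be the unit ball centered at $q\sqrt n\,t$. H\"older's inequality with exponents $1/q$ and $1/(1-q)$ gives
\[
c_1e^{q^2n|t|^2/2}=\int_{B_n}\big(e^{\sqrt n\,t\cdot z}r_n\big)^q\,r_n^{-q}\,d\nu\le e^{qn\Lambda(t)}\Big(\int_{B_n}r_n^{-b}\,d\nu\Big)^{1-q}.
\]
Since $y^{-b}\le K(1+F(y))$, the last integral is at most $K(\nu(B_n)+D_F(\eta_n|\nu))$, which tends to zero. Thus $\Lambda(t)>q|t|^2/2$.

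Finally, $\lambda P(|X|^2>\lambda)\to0$ because $E|X|^2<\infty$. This proves (C) for bounded $\psi$. Otherwise, put $n=\lfloor c_0\lambda/4\rfloor$. For large $\lambda$,
\[
L(\lambda)\le\psi(T^2)\,\lambda P(|X|^2>\lambda)+C\,nE\Big[\psi\Big(\frac{c_0|X|^2}{4n}\Big);\,|X|>2T\sqrt n\Big].
\]
Apply Lemma \ref{jump} and $P(|Z_n|>T)\le d/T^2$. Letting $\lambda\to\infty$ and then $T\to\infty$ gives (C).
\endpr

For sufficiency we assume (A) from now on. The singular mass of $\eta_j$ then tends to zero. Fix $m$ such that for all $j\ge m$ this mass is below $1/16$ and $D_F(\eta_j|\nu)<\infty$. Unless stated otherwise, we use $k=\lfloor n/m\rfloor$ blocks. The first $k-1$ have length $m$, and the last has length in $[m,2m)$. Thus only finitely many block laws occur, and $1/n\le w_i^2\le2/k$.

Given $M\ge1$, call block $i$ \textit{regular} if $|Y_i|\le M$, $r_{n_i}(Y_i)\le M$, and $Y_i$ lies outside a fixed null set carrying the singular part of $\eta_{n_i}$. Otherwise call it \textit{exceptional}. Given $\delta\in(0,1/2]$, let $E_n$ be the event that at most $\delta k$ blocks are exceptional. If $\psi$ is bounded, we always take $\delta=1/2$.

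\begin{lemma}\label{split}
Fix $\delta$, and let $M$ be sufficiently large. For large $n$, the measure $P(Z_n\in\cdot\,,E_n)$ has a $\nu$-density $u_n$, we have $v_n:=r_n-u_n\ge0$, and the following holds.
\begin{itemize}
\item[(i)] $P(E_n^c)+\int\Psi(v_n)\,d\nu\le Ce^{-cn}$.
\item[(ii)] For every $R$ there is $C$ such that $u_n(z)f(z)\le C\exp(n\Lambda(t)-\sqrt n\,t\cdot z)$ for all $z$ and all $|t|\le R$. In particular, $u_n(z)\le Ce^{|z|^2/2}$.
\item[(iii)] $u_nf\to f$ uniformly. If $E|X|^{4+2\varepsilon}<\infty$ with $\varepsilon\in(0,1/2]$, then uniformly
\[
u_nf=\big(1+n^{-1/2}P_1+n^{-1}P_2\big)f+O(n^{-1-\varepsilon}).
\]
Here $P_1,P_2$ are polynomials with $\nu$-mean zero, and
\[
P_1f=-\frac16\sum_{i,j,l}E[X^{(i)}X^{(j)}X^{(l)}]\,\partial_i\partial_j\partial_lf .
\]
\end{itemize}
\end{lemma}

\pf{Proof}
On $E_n$ some block is regular, and a regular block has a density. So $u_n$ exists and $u_n\le r_n$.

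(i) Let $\psi$ be unbounded. Then all block laws are absolutely continuous. Let $K_1\ge1$ bound the integrals $\int\Psi(r_{n_i})d\nu$, and let $\epsilon_M$ bound the same integrals taken over the exceptional values only. By dominated convergence we may take $\epsilon_M\to0$ as $M\to\infty$. We have $v_n(z)=E[U\,|\,G=z]$, where $U$ equals $\prod_ir_{n_i}(G_i)$ if more than $\delta k$ of the $G_i$ take exceptional values, and $U=0$ otherwise. Apply Jensen's inequality and \eqref{mult}, and sum over the possible sets of exceptional blocks:
\[
P(E_n^c)=\int v_n\,d\nu\le\int\Psi(v_n)\,d\nu\le E\Psi(U)\le(2KK_1)^k\epsilon_M^{\delta k}.
\]
This is at most $2^{-k}$ for large $M$. If $\psi$ is bounded and $M$ is large, each block is exceptional with probability at most $1/16$. Then $P(E_n^c)\le2^k16^{-k/2}=2^{-k}$, and $\int\Psi(v_n)d\nu\le C\int v_nd\nu\le CP(E_n^c)$.

(ii) Let $\pi$ be the law of $Y_1$ given that the first block is regular. It has a bounded density and bounded support. By Taylor's formula and the Riemann-Lebesgue lemma, its characteristic function satisfies $1-|\hat\pi(\xi)|\ge c\,(|\xi|^2\wedge1)$. For $|t|\le R$, let $\pi_t$ be the probability measure proportional to $e^{\sqrt m\,t\cdot y}\pi(dy)$. Then $c\pi\le\pi_t\le C\pi$. Hence $|\hat\pi_t(\xi)|\le\exp(-c(|\xi|^2\wedge1))$, and $\int|\hat\pi_t|^2d\xi\le C$ by Plancherel's theorem. Splitting at $|w_1\xi|=1$ and using $kw_1^2\ge1/2$, we get for all $Q\ge0$
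\begin{equation}\label{fourier}
\int_{|\xi|>Q}|\hat\pi_t(w_1\xi)|^{k/4}\,d\xi\le Ce^{-cQ^2}+Ce^{-cn}.
\end{equation}

Assume $\Lambda(t)<\infty$. Condition on the set $\mathcal E$ of exceptional blocks, where $|\mathcal E|\le\delta k$, and tilt the conditional law by $e^{\sqrt n\,t\cdot Z_n}$. The blocks remain independent, and at least $k/4$ of them have law $\pi_t$ and weight $w_1$. By \eqref{fourier} with $Q=0$, the tilted law of $Z_n$ has a Lebesgue density bounded by $C$. So the conditional density of $Z_n$ at $z$ is at most $Ce^{-\sqrt n\,t\cdot z}E[e^{\sqrt n\,t\cdot Z_n}\,|\,\mathcal E]$. Averaging over $\mathcal E$ proves (ii).

(iii) The Fourier transform of $u_nf$ differs from $\hat\eta_n$ by at most $P(E_n^c)$, and its modulus is at most $|\hat\pi(w_1\xi)|^{k/4}$. Use Fourier inversion. On $|\xi|\le Q$ we have $\hat\eta_n(\xi)\to e^{-|\xi|^2/2}$, and on $|\xi|>Q$ we apply \eqref{fourier}. Letting $n\to\infty$ and then $Q\to\infty$ gives the first claim. Under the moment assumption, Taylor expansion of $\log\hat\eta_1$ gives, for $|\xi|\le\log n$,
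\[
\hat\eta_n(\xi)=e^{-|\xi|^2/2}\Big(1+\frac{E(i\xi\cdot X)^3}{6\sqrt n}+\frac{q_2(\xi)}{n}+O\big(n^{-1-\varepsilon}(1+|\xi|)^9\big)\Big),
\]
where $q_2$ is a polynomial with $q_2(0)=0$. The same argument with $Q=\log n$ gives the second claim.
\endpr

The next lemma shows that, for $a=0$, large values of $\psi(|Z_n|^2)$ on $E_n$ are due to a single large factor.

\begin{lemma}\label{moment}
Assume {\rm(C)}, let $\psi$ be unbounded with $a=0$, and let $p\ge2$ be an integer. There are $\delta,\omega>0$ such that for every sufficiently large $M$,
\[
\sup_{n\ge m} E\Big[\psi(|Z_n|^2)^p;\ E_n,\ \max_{j\le n}|X_j|\le\omega\sqrt n\,|Z_n|\Big]<\infty .
\]
\end{lemma}

\pf{Proof}
The function $h(t)=\log(K(t+\psi(t)))$ is increasing and subadditive on $[0,\infty)$, with $h(t)\ge\log t$ and $h(t)=o(t)$. Subadditivity gives
\begin{equation}\label{sub}
h(s)\ge\frac{s}{2t}\,h(t)\qquad\text{for }0<s\le t .
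\end{equation}
Since $|Y_i|^2\le2m\max|X_j|^2$, with the maximum taken over the block, (C) yields constants $N_0\ge1$ and $K_2$ such that
\begin{equation}\label{Cblock}
N\,E\big[e^{h(|Y_i|^2/N)};\,|Y_i|^2>N\big]\le K_2\qquad\text{for all }N\ge N_0\text{ and all blocks.}
\end{equation}
Put
\[
J=4p+1,\qquad J'=24\sqrt d\,J,\qquad \omega=\frac1{24mJ},\qquad\delta=\frac1{100JN_0}.
\]
By \eqref{Cblock}, for all large $M$ and all blocks,
\begin{equation}\label{Mchoice}
E\big[e^{h(|Y_i|^2/N_0)};\,|Y_i|>M\big]\le\frac1{20J'N_0}.
\end{equation}
For $\zeta\ge1$ let $H=h(\zeta^2)$, and let $\Omega_\zeta$ be the event that $E_n$ occurs, $\zeta<|Z_n|\le2\zeta$ and $\max_j|X_j|\le2\omega\zeta\sqrt n$. We show that
\begin{equation}\label{claim}
P(\Omega_\zeta)\le Ce^{-JH}\qquad\text{for }\zeta\ge\zeta_0,
\end{equation}
where $C$ and $\zeta_0$ do not depend on $n$. On $\Omega_\zeta$ we have $\psi(|Z_n|^2)^p\le e^{4pH}$, and $e^{(4p-J)H}\le\zeta^{-2}$. So the lemma follows by summing over $\zeta=2^j\zeta_0$, $j\ge0$.

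Let $s=\max\{M,\ \zeta\sqrt k/(J'H)\}$. Call a block \textit{small} if $|Y_i|\le s$, \textit{medium} if $s<|Y_i|\le\zeta\sqrt{N_0}$, and \textit{large} otherwise. On $\Omega_\zeta$, one of the three corresponding parts of $\sum_iw_iY_i$ has norm above $\zeta/3$. We bound the three probabilities in turn, for $\zeta$ large.

\textit{Small blocks.} Let $W=\sum_iw_iY_i1_{\{|Y_i|\le s\}}$. Since $EY_i=0$ and $H=o(\zeta^2)$,
\[
|EW|\le d\sqrt k/s\le dJ'H/\zeta\le\zeta/6 .
\]
So $|W|>\zeta/3$ forces some coordinate of $W-EW$ to exceed $u=\zeta/(6\sqrt d)$ in absolute value. If $s=M$, Hoeffding's inequality bounds the probability of this by $2d\,e^{-u^2/(2M^2)}\le2d\,e^{-JH}$. Otherwise, each coordinate is a sum of independent centered terms with total variance at most $1$, bounded by $3s/\sqrt k=3\zeta/(J'H)$. Bernstein's inequality gives the bound
\[
2d\exp\Big(-\min\Big\{\frac{u^2}4,\ \frac{uJ'H}{4\zeta}\Big\}\Big)=2d\,e^{-JH}.
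\]

\textit{Large blocks.} A large block satisfies $|Y_i|^2>N\zeta^2$ with $N=\max\{N_0,\,k/(J'H)^2\}$. By \eqref{Cblock},
\[
\sum_iP(\text{block }i\text{ is large})\le K_2\,\frac kN\,e^{-H}\le K_2(J'H)^2e^{-H}\le e^{-H/2}.
\]
On $\Omega_\zeta$ we have $w_i|Y_i|\le4m\omega\zeta=\zeta/(6J)$ for all $i$. So at least $2J$ large blocks are needed. By independence, this has probability at most $(e^{-H/2})^{2J}=e^{-JH}$.

\textit{Medium blocks.} These are exceptional, so there are at most $\delta k$ of them on $E_n$. If their part has norm above $\zeta/3$, then $\sum_{\rm med}|Y_i|\ge\zeta\sqrt k/5$. The Cauchy-Schwarz inequality and the bound $|Y_i|>s$ give
\[
\sum_{\rm med}|Y_i|^2\ge\max\Big\{\frac{\zeta^2}{25\delta},\ \frac{\zeta^2k}{5J'H}\Big\}.
\]
By \eqref{sub}, $h(|Y_i|^2/N_0)\ge|Y_i|^2H/(2N_0\zeta^2)$ for medium blocks. Therefore
\[
U:=\sum_ih(|Y_i|^2/N_0)\,1_{\{|Y_i|>M\}}\ \ge\ Q:=\max\Big\{2JH,\ \frac{k}{10J'N_0}\Big\}.
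\]
By independence and \eqref{Mchoice}, $Ee^U\le\exp(k/(20J'N_0))\le e^{Q/2}$. Hence $P(U\ge Q)\le e^{-Q/2}\le e^{-JH}$. This proves \eqref{claim}.
\endpr

We can now bound the contribution of the tails. Write
\[
\tau_n(T)=P(|Z_n|>T)+\nu(|z|>T).
\]

\begin{lemma}\label{tail}
Assume {\rm(A)}, {\rm(B)} and {\rm(C)}, and let $p\ge2$ be an integer. There are $C,c>0$ such that for all large $n$ and all $T\ge1$,
\[
\int_{|z|>T}F(r_n)\,d\nu\le C\,\tau_n(T)^{1-1/p}+C\,L(cn)+Ce^{-cn}.
\]
\end{lemma}

\pf{Proof}
We bound the integrals of $\Psi(r_n)$ and $\Xi(r_n)$ separately, since $F\le\Psi+\Xi$. The first bound is trivial if $\psi$ is bounded, and the second if $F(0)<\infty$. So we assume the contrary in each case. By Lemma \ref{split}(i), we may replace $\Psi(r_n)$ by $\Psi(u_n)$. We write $x=z/\sqrt n$, and note that by H\"older's inequality
\begin{equation}\label{holder}
\int_{|z|>T}e^{|z|^2/(4p)}\,d\nu\le C\,\tau_n(T)^{1-1/p}.
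\end{equation}

\textit{Step 1: $\Psi(u_n)$ for $a=0$.} Take $\delta$, $\omega$ and $M$ from Lemma \ref{moment}. Since $u_n\le Ce^{|z|^2/2}$,
\[
\int_{|z|>T}\Psi(u_n)\,d\nu\le C\,E\big[\psi(|Z_n|^2);\,E_n,\ |Z_n|>T\big].
\]
The part where $\max_j|X_j|\le\omega\sqrt n|Z_n|$ is at most $C\tau_n(T)^{1-1/p}$, by Lemma \ref{moment} and H\"older's inequality. On the remaining part, some $j$ satisfies $|X_j|^2/(\omega^2n)>|Z_n|^2>1$. So this part is at most
\[
C\,nE\Big[\psi\Big(\frac{|X|^2}{\omega^2n}\Big);\,|X|^2>\omega^2n\Big]=C\omega^{-2}L(\omega^2n).
\]

\textit{Step 2: $\Psi(u_n)$ for $a>0$.} Let $\alpha=1+a$ and $\alpha^*=\alpha/a$. By (B), $Ee^{t\cdot Y_i}\le e^{\alpha^*|t|^2/2}$ for all $t$. Integrating against a Gaussian measure in $t$ gives $Ee^{c_2|Y_i|^2}\le2$ for some $c_2\in(0,1)$. Take $\delta=c_2/(8a+16)$, then $M$ from Lemma \ref{split}, and $R=2M$.

Consider first $|x|>R$. On $E_n$ we have $|Z_n|\le M\sqrt k+(2\delta\sum_i|Y_i|^2)^{1/2}$. If also $|Z_n|>R\sqrt n$, it follows that $(a+2)|Z_n|^2\le c_2\sum_i|Y_i|^2$. Since $\Psi(u_n)\le Cu_ne^{(a+1)|z|^2}$,
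\[
\int_{|x|>R}\Psi(u_n)\,d\nu\le Ce^{-R^2n}\,E\exp\Big(c_2\sum_i|Y_i|^2\Big)\le Ce^{-R^2n}2^k\le Ce^{-n}.
\]

Next, Lemma \ref{split}(ii) with $t=x$ gives $u_n(z)\le C\exp(n\Lambda(x)-n|x|^2/2)$ for $|x|\le R$. Near zero, $\Lambda(x)=|x|^2/2+o(|x|^2)$. Moreover, $\Psi(y)\le C(1+y^{a+2})$. Hence there is $\rho\in(0,R)$ with $\Psi(u_n)\le Ce^{|z|^2/(4p)}$ for $|x|\le\rho$, and \eqref{holder} applies.

For $\rho\le|x|\le R$, take $t=x/\alpha^*$. By (B) and compactness, $\Lambda(t)\le\alpha^*|t|^2/2-c_3$ for these $t$, with $c_3>0$. Lemma \ref{split}(ii) gives $u_n(z)\le C\exp(n|x|^2/(2\alpha)-c_3n)$. Using $\Psi(y)\le C(1+y^{\alpha+\varepsilon})$ with small $\varepsilon$, we obtain $\Psi(u_n)f\le Ce^{-cn}$ on this region. Its volume in $z$ is $O(n^{d/2})$, so its contribution is exponentially small.

\textit{Step 3: A lower bound for $r_n$.} Consider any splitting into $N$ blocks with $w_i^2\le2/N$, and let
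\[
\Gamma=\big\{\max_i|G_i-w_iG|\le3\big\}.
\]
This event is independent of $G$. It occurs if all $|G_i|\le1$, so $P(\Gamma)\ge c_1^N$. By \eqref{cond},
\begin{equation}\label{loc}
r_n(z)\ge c_1^N\,E\Big[\prod_ir_{n_i}(G_i)\,\Big|\,G=z,\ \Gamma\Big].
\end{equation}
Under this conditioning, $|G_i-w_iz|\le3$ for all $i$.

\textit{Step 4: $\Xi(r_n)$ for small $|x|$.} Fix $Q\ge1$. By Lemma \ref{split}(iii), there is an integer $n_Q$ such that $r_j\ge1/2$ on the ball of radius $2Q+3$ for all $j\ge n_Q$. Given $z\neq0$, let $N=\lceil|z|^2/Q^2\rceil$, and use $N$ blocks whose lengths differ by at most one. If $|x|\le\rho$ with $\rho$ small and $n$ large, all lengths are at least $n_Q$. Moreover, $w_i^2\le2/N$ and $w_i|z|\le2Q$. So \eqref{loc} gives $r_n(z)\ge(c_1/2)^N$. As $Q$ is arbitrary, for every $\varepsilon>0$ there is $\rho>0$ such that for large $n$
\begin{equation}\label{lowcentral}
r_n(z)\ge\tfrac12c_1\,e^{-\varepsilon|z|^2}\qquad\text{for }|z|\le\rho\sqrt n .
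\end{equation}
By \eqref{fekete}, we can thus fix $\rho$ with $\Xi(r_n)\le Ce^{|z|^2/(4p)}$ for $|x|\le\rho$, and \eqref{holder} applies.

\textit{Step 5: $\Xi(r_n)$ for large $|x|$.} Use \eqref{loc} with the $k$ standard blocks. Jensen's inequality and \eqref{mult} give
\[
\Xi(r_n(z))\le C^k\,E\Big[\prod_i\Xi(r_{n_i}(G_i))\,\Big|\,G=z,\ \Gamma\Big].
\]
On $\Gamma\cap\{|G|>R\sqrt n\}$ we have $|G_i|\ge R-3$ for all $i$. Since $G$ has law $\nu$ given $\Gamma$,
\[
\int_{|x|>R}\Xi(r_n)\,d\nu\le(C/c_1)^k\prod_i\int_{|y|\ge R-3}\Xi(r_{n_i})\,d\nu .
\]
Here $C$ does not depend on $R$, and each $\Xi(r_{n_i})$ is integrable by (A). So we can fix $R>\rho$ such that the right-hand side is at most $2^{-k}$.

\textit{Step 6: $\Xi(r_n)$ for $\rho\le|x|\le R$.} Since $F(0)=\infty$, we have $r_m>0$. So $S_m$ charges every ball, and $\Lambda(t)/|t|\to\infty$ as $|t|\to\infty$. Also, $\Lambda$ is lower semicontinuous. Hence the supremum in
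\[
I(x)=\sup_t\,(t\cdot x-\Lambda(t))
\]
is finite and attained, and the convex function $I\ge0$ is continuous. We use the lower bound in Cram\'er's theorem, which needs no moment assumption \citep[Theorem 6.1.3]{DZ98}: for every open ball $B$ with center $y$, $\liminf_j j^{-1}\log P(S_j/j\in B)\ge-I(y)$.

We claim that for every $\varepsilon>0$ and all large $n$,
\begin{equation}\label{lowmid}
r_n(\sqrt n\,x)\ge\exp\big(-n(I(x)-|x|^2/2+\varepsilon)\big)\qquad\text{for }|x|\le R .
\end{equation}
Let $g_l$ be the Lebesgue density of the absolutely continuous part of $S_l$. By \eqref{lowcentral}, there is $\rho_1\in(0,1)$ such that $g_l(s)\ge e^{-2l}$ for $|s|\le\rho_1l$ and large $l$. Fix $\beta\in(0,1/2)$ and put $l=\lfloor\beta n\rfloor$. For large $n$, uniformly in $|x|\le R$,
\[
g_n(nx)\ge E\,g_l(nx-S_{n-l})\ge e^{-2\beta n}\,P\Big(\Big|\frac{S_{n-l}}{n-l}-\frac{x}{1-\beta}\Big|<\frac{\rho_1\beta}2\Big).
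\]
Take a finite $(\rho_1\beta/4)$-net of the ball of radius $2R$. The ball in the last display contains the open ball of radius $\rho_1\beta/4$ around a net point $y$ with $|y-x|\le(2R+1)\beta$. Cram\'er's bound for these finitely many balls gives $g_n(nx)\ge\exp(-n(I(y)+3\beta))$ for large $n$. Since $r_n(\sqrt n\,x)\ge g_n(nx)e^{n|x|^2/2}$ and $I$ is locally uniformly continuous, \eqref{lowmid} follows by taking $\beta$ small.

Put $\Delta(x)=(I(x)-|x|^2/2)^+$. For $x\ne0$ we have $b\Delta(x)<|x|^2/2$. This is trivial if $b=0$. If $b>0$, evaluating (B) at a maximizing $t$ gives $I(x)<(1+1/b)|x|^2/2$, also when that $t$ is zero. By compactness, there is $\varepsilon>0$ with
\[
(b+\varepsilon)(\Delta(x)+\varepsilon)\le|x|^2/2-\varepsilon\qquad\text{for }\rho\le|x|\le R .
\]
Now \eqref{fekete} and \eqref{lowmid} give $\Xi(r_n)f\le Ce^{-\varepsilon n}$ on this region, so its contribution is exponentially small.
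\endpr

\pf{Proof of Theorem \ref{main}, sufficiency}
Fix a decomposition $r_n=u_n+v_n$ as in Lemma \ref{split}. For $u\in[1/2,2]$ and $v\ge0$,
\[
|F(u+v)-F(u)|\le C\Psi(v).
\]
For $v\le1$ this holds because $F$ is Lipschitz on $[1/2,3]$. For $v>1$ it follows from $F(u+v)\le\Psi(3v)$ and \eqref{mult}. The singular part of $\eta_n$ vanishes if $\psi$ is unbounded. Otherwise $F'(\infty)<\infty$, and the singular mass is at most $P(E_n^c)$. Thus, whenever $T\ge1$ and $1/2\le u_n\le2$ on $\{|z|\le T\}$, Lemmas \ref{split}(i) and \ref{tail} give
\begin{equation}\label{master}
\Big|D_F(\eta_n|\nu)-\int_{|z|\le T}F(u_n)\,d\nu\Big|\le C\,\tau_n(T)^{1-1/p}+C\,L(cn)+Ce^{-cn},
\end{equation}
with constants independent of $T$. For fixed $T$, we have $u_n\to1$ uniformly on $\{|z|\le T\}$ and $\tau_n(T)\le2d/T^2$. Taking $p=2$ and using (C), we get $\limsup_nD_F(\eta_n|\nu)\le C/T$. Let $T\to\infty$.
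\endpr

\subsection{Proofs of Section \ref{barron}}

\pf{Proof of Theorem \ref{class}}
Write $\tilde\psi(t)=t+\psi(t)$. Statement (ii) implies (i), because (A) follows from its validity for $n=1$.

Assume (iii) and (A). Then (B) is automatic, and it remains to check (C). We have $E\psi(c|X|^2)<\infty$ for some $c>0$, trivially if $\psi$ is bounded and by Lemma \ref{jump} otherwise. Hence $E\psi_0(c'|X|^2)<\infty$ with $c'=c/C$. For $\lambda\ge C/c'$, convexity gives
\[
L(\lambda)\le E\big[\lambda\psi_0(C|X|^2/\lambda);\,|X|^2>\lambda\big]\le\frac C{c'}\,E\big[\psi_0(c'|X|^2);\,|X|^2>\lambda\big]\to0 .
\]
So (ii) follows from Theorem \ref{main}.

Now assume (i). If $b>0$, let $X$ have law $\varepsilon\nu+(1-\varepsilon)\upsilon$, where $\upsilon$ is uniform on $[-\sqrt3,\sqrt3]^d$. Then $r_1$ is bounded away from zero and infinity, so $D_F(\eta_1|\nu)<\infty$. But $Ee^{t\cdot X}\le\varepsilon e^{|t|^2/2}+e^{\sqrt{3d}\,|t|}$. Choosing first $t$ large and then $\varepsilon$ small violates (B). Hence $b=0$.

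The other two counterexamples use one construction. Let $\varrho$ be a rotation-invariant measure with a bounded density, whose total mass and second moment are at most $1/2$. Complete it to a probability measure $\varrho'$ by spreading the remaining mass uniformly over a centered ball, with the radius chosen to give identity covariance. Let $X$ have law $(\nu+\varrho')/2$. Then $1/2\le r_1\le Ce^{|z|^2/2}$.

If $a>0$, let $\varrho$ be uniform on $\{\ell<|x|\le2\ell\}$ with mass $1/(8\ell^2)$. Then $r_1$ is bounded. For $|t|=1$ we have $Ee^{t\cdot X}\ge c\,\ell^{-2}e^{\ell/2}$ with $c$ depending only on $d$. This violates (B) for large $\ell$. Hence $a=0$.

Next we show that for some $C\ge1$,
\begin{equation}\label{quasi}
\lambda\tilde\psi(t)\le C\tilde\psi(C\lambda t)\qquad\text{for all }\lambda,t\ge1 .
\end{equation}
Otherwise, for each $j\ge2$ there are $\lambda_j,t_j\ge1$ with $\lambda_j\tilde\psi(t_j)>4^j\tilde\psi(4^j\lambda_jt_j)$. In particular, $\lambda_j>4^j$. Let $\varrho$ be the sum over $j\ge2$ of uniform measures of mass $2^{-j}/\tilde\psi(4\lambda_jt_j)$ on the shells $\{\lambda_jt_j<|x|^2\le4\lambda_jt_j\}$. Then $\int\tilde\psi(|x|^2)\,d\varrho\le1/2$, so the construction applies. Moreover, $\int\Psi(r_1)d\nu\le CE\psi(|X|^2)<\infty$, and thus $D_F(\eta_1|\nu)<\infty$. However,
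\[
L(\lambda_j)+d\ge\lambda_jE\big[\tilde\psi(|X|^2/\lambda_j);\,|X|^2>\lambda_j\big]\ge\frac{2^{-j-1}\lambda_j\tilde\psi(t_j)}{\tilde\psi(4\lambda_jt_j)}\ge2^{j-1}.
\]
This violates (C), contradicting (i) and Theorem \ref{main}.

The passage from \eqref{quasi} to a convex function is standard. Let
\[
g(t)=\sup_{1\le s\le t\vee1}\tilde\psi(s)/s,\qquad \psi_0(t)=\int_0^tg(s)\,ds .
\]
Then $\psi_0$ is convex. For $t\ge1$ we have $\tilde\psi(t)\le tg(t)\le\psi_0(2t)$, and $\psi_0(t)\le tg(t)\le C\tilde\psi(Ct)$ by \eqref{quasi}. Since $\psi_0(t/C)\le\psi_0(t)/C$, this gives (iii) after enlarging $C$.
\endpr

To see that $a=b=0$ does not imply (iii), let $t_j=2^{5^j}$ and $h(t)=\sum_{j\ge1}\sqrt{t_j}\,\min\{t/t_j,1\}$. This function is concave and $o(t)$. Put $F(y)=1-y$ for $y\le1$ and $F(y)=\int_1^y(e^{h(\log u)}-1)\,du$ for $y\ge1$. Then $\psi$ is within constant factors of $e^h$, so $F$ is product-stable with $a=b=0$. We have $h(t_j)\ge\sqrt{t_j}$ and $h(t_j^2)\le h(t_j)+1$, so $\tilde\psi(t_j^2)\le C\tilde\psi(t_j)$. Thus \eqref{quasi}, which follows from (iii), fails for $t=t_j$ and $\lambda=\sqrt{t_j}$ when $j$ is large.

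\pf{Proof of Corollary \ref{corKSS}}
Here $\chi$ is bounded, and $\psi(t)$ is within constant factors of $\Phi^{-1}(t)^\theta$ for large $t$. A nondecreasing, eventually concave function is subadditive up to a constant, so $F_\Phi$ is product-stable. The growth condition on $\Phi$ gives $a=0$. For large $t_0$, the convex function $\psi_0(t)=t+\Phi^{-1}(t_0+t)^\theta-\Phi^{-1}(t_0)^\theta$ is within constant factors of $t+\psi(t)$ on $[1,\infty)$. By convexity, these factors can be moved into the argument. So Theorem \ref{class}(iii) holds.
\endpr

\subsection{Proofs of Section \ref{appl}}

\pf{Proof of Theorem \ref{rate}}
Choose $\varepsilon\in(0,1/2]$ with $E|X|^{4+2\varepsilon}<\infty$, and let $T_n^2=(2+\varepsilon)\log n$. On $\{|z|\le T_n\}$ we have $1/f\le Cn^{1+\varepsilon/2}$. Lemma \ref{split}(iii) therefore shows that $u_n\to1$ uniformly on this set. It also shows that
\[
\int_{|z|\le T_n}\big(u_n-1-n^{-1/2}P_1-n^{-1}P_2\big)^2d\nu\le CT_n^d\,n^{-1-3\varepsilon/2}=o(1/n).
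\]
As $F(y)=\frac12F''(1)(y-1)^2+o((y-1)^2)$ near $1$,
\[
n\int_{|z|\le T_n}F(u_n)\,d\nu\ \to\ \frac{F''(1)}2\int P_1^2\,d\nu=\frac{F''(1)}{12}\sum_{i,j,l}\big(E\,X^{(i)}X^{(j)}X^{(l)}\big)^2,
\]
by the orthogonality relations of the Hermite polynomials. Since $P_1$ and $P_2$ have mean zero,
\[
P(|Z_n|>T_n)\le1-\int_{|z|\le T_n}u_n\,d\nu=\int_{|z|>T_n}\Big(1+\frac{P_1}{\sqrt n}+\frac{P_2}n\Big)d\nu+O(T_n^d\,n^{-1-\varepsilon}).
\]
Hence $\tau_n(T_n)=O(n^{-1-\varepsilon/3})$. Choose $p$ with $(1+\varepsilon/3)(1-1/p)>1$. Then the right-hand side of \eqref{master} with $T=T_n$ is $o(1/n)$.
\endpr

\pf{Proof of Proposition \ref{logn}}
Write $F=F_\Phi$. Then $F''(1)=1$, $\chi$ is bounded, and $\psi(t)$ is within constant factors of $e^{\theta\sigma\sqrt{2t}}$. The first claim in (i) follows from Lemma \ref{jump}. The same lemma and \eqref{fekete} give (iii).

Suppose that $Ee^{\varepsilon|X|}<\infty$. As $Z_n$ has a bounded density, $r_n\le C_ne^{z^2/2}$ with a constant depending on $n$. So $\int\Psi(r_n)d\nu\le C_n'Ee^{\theta\sigma|Z_n|}$, which is finite once $\theta\sigma/\sqrt n\le\varepsilon$. This is (A), and (B) is automatic. For large $\lambda$ we have $L(\lambda)\le C\lambda e^{-\varepsilon\sqrt\lambda/2}$. Theorem \ref{rate} now gives the second claim in (i). It also gives $EV_n\le W_n$ for large $n$.

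For the upper bound, let $V(z)=e^{\mu+\sigma z}$ and fix $\theta'\in(1,\theta)$. Put $y_z=C\exp(z^2/(2\theta'^2))$. If $C$ is large enough, then $F(y)\ge yV(z)$ for all $z$ and all $y\ge y_z$. Moreover, $F(y)\ge c(y-1)^2/y$ for $y\ge1$. Distinguishing the cases $y\le1$, $1<y<y_z$ and $y\ge y_z$, we find for $0<s\le1$
\[
sV(z)(y-1)\le F(y)+\frac{s^2V(z)^2y_z}{4c}.
\]
The last term is $\nu$-integrable because $\theta'>1$. Let $D_F(\eta|\nu)\le\kappa\le1$. Integrating with $y=d\eta/d\nu$ and $s=\sqrt\kappa$ gives $\int Vd\eta\le\int Vd\nu+C\sqrt\kappa$. Thus $W_n\le e^{\mu+\sigma^2/2}+C/\sqrt n$. Finally,
\[
EV_n=e^{\mu+n\Lambda(\sigma/\sqrt n)}=e^{\mu+\sigma^2/2}\Big(1+\frac{\sigma^3EX^3}{6\sqrt n}+O(1/n)\Big),
\]
which completes the proof of (ii).
\endpr

\end{document}
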